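\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\V{\mathrm{VENDI}}
\newcommand\bC{\mathbf C}
\newcommand\kk{\mathsf k}

\title{The Memory Cost of Estimating VENDI Scores\\ from a Stream of Generated Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VENDI and RKE scores measure the diversity of a generative model without reference data. The FKEA method evaluates them in one pass over the generated samples, but it stores a full feature covariance matrix. We ask how much memory the task requires. Our main result is an unconditional lower bound for independent Gaussian samples in $\R^d$. An evaluator that makes $\ell$ passes over $n\ge d$ samples with $S$ bits of memory, and approximates the score within a factor $A\ge2$, must satisfy $n\ell S\ge d^2/(A\log d)^{O(1)}$. This holds for the cosine kernel at order $1$ and at every fixed non-integer order above $1$, and for the Gaussian kernel at order $1$. Conversely, for any normalized kernel with $m$ features and any fixed order $\alpha\ge1$, we give a one-pass evaluator that uses $\widetilde O(m)$ samples and $\widetilde O(m)$ bits at constant accuracy. For the cosine kernel, one pass and $\widetilde\Theta(d)$ samples, the memory complexity is therefore $\widetilde\Theta(d)$ at order $1$ and at all non-integer orders above $1$. In the same regime, RKE is the only order $\alpha\ge1$ that can be approximated with polylogarithmic memory, whereas a quantum evaluator of the order-$1$ score needs only $O(\log d)$ qubits.
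\end{abstract}

\section{Introduction}

A reference-free diversity score assesses a generative model from its outputs alone. The VENDI family \cite{friedman,pasarkar} does this through the order-$\alpha$ R\'enyi entropy of a kernel covariance matrix. Order $1$ is the standard VENDI score, and order $2$ is the RKE score \cite{jalali}. Models with many modes must be evaluated on many samples, and the cost of the evaluation then becomes the obstacle.

Ospanov, Zhang, Jalali, Cao, Bogdanov and Farnia \cite{fkea} studied this cost from both sides. On the negative side, they reduced matrix multiplication to the exact computation of every score other than RKE. On the positive side, their FKEA method reads the samples once and accumulates the covariance matrix of $2r$ random Fourier features. Its memory is independent of the sample size. This matters in practice, since the exact scores ran out of memory at $40{,}000$ samples in their experiments.

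Two questions remain. First, the reduction concerns exact values on worst-case matrices, and it separates VENDI from RKE only if the matrix multiplication exponent exceeds $2$. An evaluator needs only an approximation, and its inputs are independent samples. Is VENDI still harder than RKE in that setting? Second, an FKEA score is at most $2r$, so reporting a diversity of $V$ takes a matrix with at least $V^2$ entries. How much of this memory is necessary?

The discrete case suggests that very little is. The Shannon entropy of a distribution on $m$ symbols can be estimated to constant accuracy from $O(m)$ independent samples with a constant number of machine words \cite{abis}. The known memory lower bounds for matrix entropies use adversarially ordered streams, and they leave a similar algorithm for VENDI possible.

We show that no such algorithm exists, even for Gaussian data. We also show that the covariance matrix need not be stored. With nearly linearly many samples, the memory needed for the standard VENDI score is that of one feature vector, up to logarithmic factors. Table~\ref{tab} lists the bounds for all orders $\alpha\ge1$.

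\begin{table}[h]
\centering
\caption{Memory for a factor-$2$ approximation of the cosine-kernel score of an arbitrary distribution on $\R^d$, in one pass over $d\,\mathrm{polylog}(d)$ independent samples. The order $\alpha$ is fixed. Storing the covariance matrix takes $\widetilde\Theta(d^2)$ bits.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Score & Necessary & Sufficient\\
\midrule
VENDI, $\alpha=1$ & $d/\mathrm{polylog}(d)$ bits & $O(d\log d)$ bits\\
VENDI, non-integer $\alpha>1$ & $d/\mathrm{polylog}(d)$ bits & $O(d\log d)$ bits\\
VENDI, integer $\alpha\ge3$ & $d^{1/2-1/\alpha}/\mathrm{polylog}(d)$ bits & $O(d\log d)$ bits\\
RKE, $\alpha=2$ & -- & $O(\log d)$ bits\\
VENDI, $\alpha=1$, quantum memory & -- & $O(\log d)$ qubits\\
\bottomrule
\end{tabular}
\end{table}

The main difficulty is the lower bound at order $1$. Memory lower bounds in statistics usually show that a planted distribution cannot be told from pure noise. That approach fails here: a spectrum of low entropy has a low RKE score, which a logarithmic-memory algorithm can detect. We need two families of structured distributions that cannot be told from \emph{each other}.

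We join two random covariance matrices by a path along which the entropy drops while $\Theta(\log d)$ power sums of the underlying weights stay fixed. Gaussian integration by parts turns the first derivative of the evaluator's behavior along this path into a derivative of order $\Theta(\log d)$. We then prove that this high-order derivative is small for every evaluator with little memory.

Our contributions are:
\begin{itemize}[leftmargin=*]
\item An unconditional tradeoff between samples, passes and memory for approximating VENDI scores of Gaussian data (Theorem~\ref{thm:main}).
\item A one-pass evaluator that keeps a constant number of feature vectors and matches this bound, up to logarithms, at nearly linear sample size (Theorem~\ref{thm:alg}).
\item A proof that, in the regime of Table~\ref{tab}, RKE is the only order $\alpha\ge1$ with polylogarithmic memory (Corollary~\ref{cor:class}).
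\item An exponential gap between classical and quantum memory for the standard score in that regime (Proposition~\ref{prop:quantum}).
\end{itemize}

\section{Related Work}

\textbf{Computing kernel entropy scores.} The population form of the scores is studied in \cite{bach}. Randomized trace estimation \cite{dong,kontopoulou} avoids an eigendecomposition, but needs repeated products with the matrix. Ospanov and Farnia \cite{truncated} relate FKEA and the Nystr\"om method to a truncated score. The hardness results of \cite{fkea,musco} concern running time at exact or inverse-polynomial precision. Zhang \cite{qzhang} studies the streaming complexity of diversity indices built from kernel densities rather than eigenvalues.

\textbf{Spectral functions in worst-case streams.} The closest earlier lower bound is due to Li and Woodruff \cite{liwoodruff}. For each even $t$, they show that estimating the SVD entropy of an $N\times N$ matrix within a small additive constant $c(t)$ takes $\Omega_t(N^{1-1/t})$ bits in one pass. For Schatten norms, related bounds cover row-order streams \cite{bcklwy} and $o(1/\epsilon)$ passes at relative error $\epsilon$ \cite{assadi}. Yang \cite{yang} proves nearly quadratic bounds when deletions are allowed. All these results let an adversary arrange the stream. Theorem~\ref{thm:main} holds for independent samples, and it stays polynomial when the number of passes and the approximation factor are small powers of $d$.

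\textbf{Inference with limited memory.} Tradeoffs between memory and samples are known for correlation detection \cite{dagan}, spiked models \cite{dudeja}, and other planted or high-dimensional problems \cite{garg,msts}. Our auxiliary Theorem~\ref{thm:spike} is a short argument of this type. For Theorem~\ref{thm:main} we borrow moment matching from sample complexity lower bounds \cite{valiant,wuyang}. Fanizza, O'Donnell and Wadhwa \cite{fow} also match power sums of the parameters of two random matrix ensembles, in order to bound the copy complexity of quantum spectrum estimation. Bansal and Sinha \cite{bansal} combined Gaussian interpolation and integration by parts with bounds on high-order derivatives to prove query lower bounds. Girish, Sinha, Tal and Wu \cite{gstw} analyzed communication protocols through martingales in Gaussian space.

\textbf{Quantum memory for classical data.} Exponential space advantages are known for maximum directed cut \cite{kpv}, for learning tasks with randomly sampled data \cite{zhao}, and for other problems on random streams \cite{bouland}. Our quantum evaluator is an ordinary Hadamard test whose gates are driven by samples, in the spirit of \cite{zhao}. What is new in the separation is the classical lower bound.

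\section{Preliminaries}

A generative model supplies independent samples $x_1,x_2,\ldots$ from a distribution $P$ on $\R^d$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\alpha$ for the Schatten norm. Logarithms are natural, and tildes hide polylogarithmic factors.

\subsection{Kernel Covariance and Entropy Scores}

Let $\kk(x,x')=\langle\phi(x),\phi(x')\rangle$ be a normalized kernel, so that $|\phi(x)|=1$. The operator $\bC=\E_P[\phi(x)\phi(x)^\top]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ that sum to $1$. The scores are
\[
\V_\alpha(P)=\Bigl(\sum_i\lambda_i^\alpha\Bigr)^{\frac1{1-\alpha}}\quad(\alpha>1),\qquad
\V_1(P)=e^{H(\bC)},\quad H(\bC)=\sum_i\lambda_i\log\frac1{\lambda_i}.
\]
They are non-increasing in $\alpha$, and $\mathrm{RKE}=\V_2$. Taking $P$ to be the empirical distribution gives the score $\V_\alpha(x_1,\ldots,x_n)$ of the normalized kernel matrix. The cosine kernel has $\phi(x)=x/|x|$, and for it we assume $P(\{0\})=0$. The Gaussian kernel is $\exp(-|x-x'|^2/2\sigma^2)$.

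\subsection{Fourier Features}

A continuous normalized shift-invariant kernel has the form $\kk(x,x')=\E_\omega\cos\langle\omega,x-x'\rangle$. Given independent frequencies $\omega_1,\ldots,\omega_r$, the random Fourier feature map \cite{rahimi} sends $x$ to the unit vector
\[
\widetilde\phi(x)=r^{-1/2}\bigl(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\bigr)_{j\le r}\in\R^{2r}.
\]
FKEA stores and diagonalizes the empirical covariance of $\widetilde\phi$.

\subsection{Streaming Evaluators}

\begin{definition}
An \emph{$(n,\ell,S)$-evaluator} makes $\ell\ge1$ passes, in order, over independent samples $x_1,\ldots,x_n\sim P$. Between samples it keeps a state of $S\ge1$ bits. The next state is an arbitrary measurable function of the current state, the current sample, the time, and a read-only random string. The output is a function of the final state and that string. The evaluator \emph{$A$-approximates} $V$ if its output lies in $[V/A,AV]$ with probability at least $2/3$.
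\end{definition}

Computation, randomness and access to the current sample are free. Lower bounds in this model therefore apply to FKEA, to the Nystr\"om method, and to any other way of summarizing the stream.

\section{Memory Complexity of VENDI and RKE Scores}

The following is our main result. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Fix $\alpha\ge1$ with $\alpha\notin\{2,3,4,\ldots\}$. There is a constant $C_\alpha$ such that the following holds for all $d\ge C_\alpha$ and $A\ge2$. Choose one of these quantities:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\V_\alpha(P)$ for the cosine kernel;
\item $\V_\alpha(x_1,\ldots,x_n)$ for the cosine kernel, provided $n\ge4d$;
\item $\V_1(P)$ for a Gaussian kernel of any given bandwidth, provided $\alpha=1$.
\end{enumerate}
If an $(n,\ell,S)$-evaluator $A$-approximates it for every centered Gaussian distribution $P$ on $\R^d$, then
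\[
\max\{n,d\}\cdot\ell\cdot S\ \ge\ \frac{d^2}{(A\log d)^{C_\alpha}}.
\]
In case (c), the evaluator need only be correct when $\V_1(P)\le3d$.
\end{theorem}

\begin{remark}
The obstacle is memory and not statistics: the proof of (b) shows that $4d$ stored samples distinguish the two hard families. Coarse answers and repeated passes do not remove the obstacle. For every $\delta>0$ there is $c>0$ such that a factor-$d^c$ approximation from $d^{1+c}$ samples in $d^c$ passes needs $d^{1-\delta}$ bits.
\end{remark}

Above order $2$, one large eigenvalue can control the score. This gives a weaker polynomial bound that includes the integer orders.

\begin{theorem}\label{thm:spike}
Let $\alpha>2$ and $A\ge2$, and let $d$ be sufficiently large. An $(n,1,S)$-evaluator that $A$-approximates the cosine-kernel score $\V_\alpha(P)$ for every $P$ on $\R^d$ satisfies $nS^2\ge c\,d^{2-2/\alpha}/A^4$, where $c>0$ is an absolute constant.
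\end{theorem}

Order $2$ is a true exception, by the sketch of Alon, Matias and Szegedy \cite{ams}.

\begin{proposition}\label{prop:rke}
For a normalized kernel with $m$ features and $0<\epsilon\le1/4$, $\mathrm{RKE}(P)$ can be $(1+\epsilon)$-approximated in one pass with $O(m/\epsilon^2)$ samples and $O(\log(m/\epsilon))$ bits.
\end{proposition}

\section{A Linear-Memory Method for Computing Kernel Entropy Scores}

We now show that a few feature vectors can replace the covariance matrix. At order $1$ we use the series
\[
H(\bC)=\sum_{s\ge1}\frac1s\Tr\bigl[\bC(I-\bC)^s\bigr],
\]
which also underlies the estimators of \cite{zzhang,kontopoulou}. Projecting a vector away from a fresh feature vector is a randomized Kaczmarz step \cite{strohmer}, and in expectation it multiplies the vector by $I-\bC$. Algorithm~\ref{alg} estimates all the terms of the truncated series from one sequence of such steps.

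\begin{algorithm}[h]
\caption{Order-$1$ VENDI score with two stored feature vectors}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a sample stream, a feature map $\phi$ into the unit sphere of $\R^m$, accuracy $\epsilon$
\State $T\gets\lceil4m/\epsilon\rceil$, \quad $R\gets\lceil160(1+\log T)^2/\epsilon^2\rceil$, \quad $Z\gets0$
\For{$j=1$ to $R$}
\State Read a sample $x$ and set $u\gets\phi(x)$, $v\gets u$
\For{$s=1$ to $T$}
\State Read a sample $x$ and set $v\gets v-\langle\phi(x),v\rangle\,\phi(x)$
\State $Z\gets Z+\langle u,v\rangle/s$
\EndFor
\EndFor
\State \textbf{Return} $\exp(Z/R)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $\alpha\ge1$, and let $0<\epsilon\le1/4$. For every normalized kernel with $m$ features there is a one-pass evaluator that, for every $P$, estimates $\log\V_\alpha(P)$ within $\epsilon$ with probability at least $0.9$. It uses $O_\alpha(m\log(m/\epsilon))$ bits and $m\,(\epsilon^{-1}\log 2m)^{O_\alpha(1)}$ samples. Besides evaluating $\phi$, it performs $O(m)$ arithmetic operations per sample. For $\alpha=1$, Algorithm~\ref{alg} achieves this with $O(m\epsilon^{-3}\log^2(m/\epsilon))$ samples.
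\end{theorem}

Applied to Fourier features, the algorithm also handles infinite-dimensional kernels whose entropy is essentially carried by $t$ eigenvalues.

\begin{corollary}\label{cor:rff}
Let $\kk$ be continuous, normalized and shift-invariant. Let $0<\epsilon\le1/4$, let $t\ge1/\epsilon$ be an integer, and suppose that $\sum_{i>t}\lambda_i\log(1/\lambda_i)\le\epsilon$. With $r=\lceil10\,t\log^2t/\epsilon^2\rceil$ random frequencies, Algorithm~\ref{alg} estimates $\log\V_1(P)$ within $O(\epsilon)$ with probability at least $0.8$. Apart from the read-only frequencies, it stores $O(r)$ numbers.
\end{corollary}

With the same features, FKEA stores $\Theta(r^2)$ numbers and spends $\Theta(r^2)$ operations on each sample. For the cosine kernel, Theorems~\ref{thm:main}--\ref{thm:alg} and Proposition~\ref{prop:rke} combine into an unconditional counterpart, for memory, of the separation in \cite{fkea}.

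\begin{corollary}\label{cor:class}
Fix $\alpha\ge1$ and a sufficiently large constant $a$. Let $S_\alpha(d)$ be the least memory of a one-pass evaluator that $2$-approximates the cosine-kernel score of every distribution on $\R^d$ from $\lceil d\log^ad\rceil$ samples. Then $S_\alpha(d)=\widetilde\Theta(d)$ if $\alpha=1$ or $\alpha$ is not an integer. Moreover, $S_\alpha(d)=d^{o(1)}$ if and only if $\alpha=2$.
\end{corollary}

The vector in Algorithm~\ref{alg} can also be held as a quantum state. As in the classical model, each update may depend arbitrarily on the current sample.

\begin{proposition}\label{prop:quantum}
The order-$1$ accuracy and sample bounds of Theorem~\ref{thm:alg} can be achieved with a memory of $\lceil\log_2m\rceil+1$ qubits and $O(\log(m/\epsilon))$ classical bits.
\end{proposition}

\section{Conclusion}

The gap between RKE and the other orders $\alpha\ge1$ persists under approximation and independent sampling, and it needs no complexity assumption. For the cosine kernel at nearly linear sample size, the standard VENDI score requires about one feature vector of memory, and this much suffices. Two questions remain open. Can polynomially many samples reduce the classical memory to polylogarithmic? Does the Gaussian kernel require memory close to the value of the score when that value is much larger than $d$?

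\appendix
\section{Proofs}

The positive constants $c,C$ may depend on $\alpha$ and may change from line to line. For a random tensor $Z$, write $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$. A $1$-Lipschitz function of a standard Gaussian vector lies within $t$ of its mean, except with the same probability \cite{vershynin}.
\item Let $(M_t)$ be a finite Hilbert-space-valued martingale that starts at $0$ and ends at $M$. Let $[M]=\sum_t|M_t-M_{t-1}|^2$. For $p\ge2$, each of $\|M\|_{L^p}$ and $\|[M]^{1/2}\|_{L^p}$ is at most $p-1$ times the other \cite{burkholder}.
\item Wick products ${:}\cdots{:}$ of a centered Gaussian vector $y$ are the derivatives at $h=0$ of $\exp(\langle h,y\rangle-\frac12\E\langle h,y\rangle^2)$. In positive degree they have mean zero. If $\Lambda$ is $j$-linear, $p\ge1$, and $y_1,\ldots,y_j$ are independent copies of $y$, then
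\[
\|{:}\Lambda(y,\ldots,y){:}\|_{L^p}\le j^{j/2}\,\|\Lambda(y_1,\ldots,y_j)\|_{L^p}.
\]
Indeed, for $y=j^{-1/2}\sum_iy_i$ we have $\E[\Lambda(y_1,\ldots,y_j)\mid y]=j^{-j/2}\,{:}\Lambda(y,\ldots,y){:}$ by \cite[Ch.~4]{janson}, and Jensen's inequality applies.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}

The hard distributions are $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$, where
\begin{equation}\label{eq:path}
\Sigma_\theta=I+\sum_{a=1}^Jw_a(\theta)\,u_au_a^\top,\qquad u_1,\ldots,u_J\stackrel{\rm iid}{\sim}\mathcal N(0,I/d),\qquad\theta\in[0,1],
\end{equation}
and the weights $w_a\ge0$ are deterministic and smooth. We need three lemmas. The first shows that fixing power sums of the weights removes all low-order derivatives.

For a function of a symmetric matrix, let $\partial_{ij}$ be the derivative in the direction $(e_ie_j^\top+e_je_i^\top)/2$. Let $D=(\partial_{ij})$ be the symmetric matrix of these commuting operators, and let $D^k$ be its $k$th matrix power.

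\begin{lemma}\label{lem:ibp}
Suppose that $\sum_aw_a(\theta)^j$ is constant in $\theta$ for $1\le j<k$. Let $f$ be smooth on the positive definite matrices, with $f$ and each of its derivatives bounded on $\{\Sigma\succeq I\}$. Then
\[
\frac{\mathrm d}{\mathrm d\theta}\E f(\Sigma_\theta)=\sum_aw_a'\Bigl(\frac{2w_a}d\Bigr)^{k-1}\E\bigl[u_a^\top(D^kf)(\Sigma_\theta)\,u_a\bigr].
\]
\end{lemma}

\begin{proof}
Put $I_{a,j}=\E[u_a^\top(D^jf)u_a]$. The left side equals $\sum_aw_a'I_{a,1}$. The gradient of $g(\Sigma_\theta)$ with respect to $u_a$ is $2w_a(Dg)u_a$. Gaussian integration by parts in the left factor $u_a$ therefore gives
\[
I_{a,j}=\frac1d\,\E\Tr D^jf+\frac{2w_a}d\,I_{a,j+1}.
\]
By iteration,
\[
I_{a,1}=\sum_{j=1}^{k-1}\Bigl(\frac{2w_a}d\Bigr)^{j-1}\frac{\E\Tr D^jf}d+\Bigl(\frac{2w_a}d\Bigr)^{k-1}I_{a,k}.
\]
The traces do not depend on $a$, and $\sum_aw_a'w_a^{j-1}=0$ for $j<k$. Multiplying by $w_a'$ and summing proves the claim.
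\end{proof}

The second lemma bounds the derivative that remains. Fix the evaluator's random string. For an integer $B\ge\ell S$, split the samples into $R=\lceil n/B\rceil$ consecutive blocks $X_1,\ldots,X_R\in\R^{B\times d}$, padding the last block with unused samples. The \emph{transcript} $\tau$ lists the state at the end of each block in each pass. Every entry is a function of the previous entry and of one block. This gives two properties.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item The inputs that produce a given prefix of $\tau$ form a product set $E_1\times\cdots\times E_R$. An entry written by block $b$ changes only $E_b$.
\item If all blocks but one are fixed, $\tau$ takes at most $2^B$ values.
\end{enumerate}
Let $f_\tau(\Sigma)$ be the probability of $\tau$ when the samples have law $\mathcal N(0,\Sigma)$, and let $N=\max\{n,d\}$.

\begin{lemma}\label{lem:growth}
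If $2\le k\le B\le d$ and $\Sigma\succeq I$, then for every $u\in\R^d$,
\[
\sum_\tau\bigl|u^\top(D^kf_\tau)(\Sigma)\,u\bigr|\le|u|^2\bigl(C_0k^5\sqrt{NB}\bigr)^k,
\]
where $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{Step 1: expansion over blocks.} Let $p_\Sigma(X)$ be the density of one block. It satisfies the heat equation $\partial_{ij}p_\Sigma=\frac12\sum_t\partial_{X_{ti}}\partial_{X_{tj}}p_\Sigma$. Put $Y=X\Sigma^{-1}$, whose rows are independent with law $\mathcal N(0,\Sigma^{-1})$. The ratio $p_\Sigma(X-h)/p_\Sigma(X)$ is the generating function in (F3) for $Y$. Hence
\begin{equation}\label{eq:wick}
\frac{\partial_{i_1j_1}\cdots\partial_{i_sj_s}p_\Sigma}{p_\Sigma}=2^{-s}\,{:}(Y^\top Y)_{i_1j_1}\cdots(Y^\top Y)_{i_sj_s}{:}\,.
\end{equation}
In particular, each derivative of $f_\tau$ is bounded on $\{\Sigma\succeq I\}$.

We have $u^\top D^ku=\sum_{i_0,\ldots,i_k}u_{i_0}\partial_{i_0i_1}\cdots\partial_{i_{k-1}i_k}u_{i_k}$. By (T1), $f_\tau$ is a product with one factor for each block. The Leibniz rule assigns each of the $k$ derivatives to a block. Suppose that a block receives the nonempty set $\mathcal I\subseteq[k]$ of positions, and that the maximal runs of consecutive integers in $\mathcal I$ have lengths $r_1,\ldots,r_v$. Summing \eqref{eq:wick} over the indices inside each run gives the order-$2v$ tensor
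\[
G_{\mathcal I}(X)=2^{-|\mathcal I|}\,{:}(Y^\top Y)^{r_1}\otimes\cdots\otimes(Y^\top Y)^{r_v}{:}\,.
\]
Let $\Gamma_{b,\mathcal I}=\E[G_{\mathcal I}(X_b)\mid\tau]$. A transcript of probability zero has probability zero for every $\Sigma\succ0$ and can be ignored. For the other transcripts,
\begin{equation}\label{eq:expand}
\frac{u^\top(D^kf_\tau)u}{f_\tau}=\sum_\pi\ \sum_{b:\pi\to[R]\text{ injective}}\Lambda_\pi\bigl((\Gamma_{b(\mathcal I),\mathcal I})_{\mathcal I\in\pi}\bigr).
\end{equation}
Here $\pi$ ranges over the partitions of $[k]$, and the multilinear form $\Lambda_\pi$ sums over the remaining indices. Each such index joins two different tensors, or joins a tensor to a copy of $u$. By Cauchy--Schwarz, contracting two tensors over all their shared indices gives a tensor whose norm is at most the product of their norms. Repeating this yields
\begin{equation}\label{eq:contract}
\bigl|\Lambda_\pi((Z_{\mathcal I})_{\mathcal I\in\pi})\bigr|\le|u|^2\prod_{\mathcal I\in\pi}|Z_{\mathcal I}|.
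\end{equation}

\emph{Step 2: one fixed direction.} Let $s=|\mathcal I|$. We claim that every fixed unit tensor $\Theta$ satisfies
\begin{equation}\label{eq:direction}
\|\langle\Theta,G_{\mathcal I}\rangle\|_{L^B}\le(Ck)^s\,B\,(Bd)^{(s-1)/2}.
\end{equation}
By (F3), we may replace the $2s$ occurrences of $Y$ by independent copies, at the cost of a factor $(2s)^s$. A run of length $r$ then becomes
\[
Z=Y_1^\top W\,Y_{2r},\qquad W=(Y_2Y_3^\top)\cdots(Y_{2r-2}Y_{2r-1}^\top)\in\R^{B\times B},
\]
with $W=I$ if $r=1$. Each factor of $W$ has the form $G\Sigma^{-1}G'^\top$ for independent standard Gaussian matrices $G,G'$. Given $G'$, the matrix $\Sigma^{-1}G'^\top$ has rank at most $B$ and norm at most $\|G'\|$. The factor's norm is therefore at most $\|G'\|$ times the norm of an independent $B\times B$ standard Gaussian matrix. By (F1) and independence, $(\E\|W\|^B)^{1/B}\le(C\sqrt{Bd})^{r-1}$.

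Fix a $d\times d$ matrix $\Psi$. Given $W$ and $Y_{2r}$, the variable $\langle\Psi,Z\rangle$ is a centered Gaussian with standard deviation at most $\|W\|\,|Y_{2r}\Psi^\top|$. The quantity $|Y_{2r}\Psi^\top|$ has mean at most $\sqrt B|\Psi|$ and is $|\Psi|$-Lipschitz in the underlying standard Gaussians. Its $L^B$ norm is thus at most $C\sqrt B|\Psi|$, and
\[
\|\langle\Psi,Z\rangle\|_{L^B}\le CB\,(C\sqrt{Bd})^{r-1}|\Psi|.
\]
By the triangle inequality in $L^{B/2}$, the same bound holds when $Z$ is contracted with two indices of a higher-order tensor $\Psi$. We apply it to the $v$ independent runs, one at a time. Since $v\ge1$ and $B\le\sqrt{Bd}$, this proves \eqref{eq:direction}.

\emph{Step 3: one block.} For each $\tau$ choose a unit tensor $\Theta_\tau$ with $|\Gamma_{b,\mathcal I}|=\langle\Theta_\tau,\Gamma_{b,\mathcal I}\rangle$. Apply Jensen's inequality, then condition on the other blocks and use (T2):
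\[
\E|\Gamma_{b,\mathcal I}|^B\le\E|\langle\Theta_\tau,G_{\mathcal I}(X_b)\rangle|^B\le2^B\sup_{|\Theta|=1}\E|\langle\Theta,G_{\mathcal I}\rangle|^B.
\]
As $k\le B$, the norm $\|\Gamma_{b,\mathcal I}\|_{L^k}$ is at most twice the right side of \eqref{eq:direction}.

\emph{Step 4: sums over blocks.} Reveal $\tau$ one entry at a time, and let $M^b$ be the martingale of conditional expectations of $G_{\mathcal I}(X_b)$. It starts at $0$ and ends at $\Gamma_{b,\mathcal I}$. By (T1), it moves only when block $b$ writes. So $[\sum_{b\in\mathcal B}M^b]=\sum_{b\in\mathcal B}[M^b]$ for every $\mathcal B\subseteq[R]$. Using (F2), the triangle inequality in $L^{k/2}$, and (F2) again, we obtain
\begin{equation}\label{eq:sum}
\Bigl\|\sum_{b\in\mathcal B}\Gamma_{b,\mathcal I}\Bigr\|_{L^k}\le k^2\sqrt R\,\max_b\|\Gamma_{b,\mathcal I}\|_{L^k}\le\bigl(Ck^3\sqrt{NB}\bigr)^{|\mathcal I|}.
\end{equation}
The last inequality uses $RB\le2N$ and $d\le N$.

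\emph{Step 5: distinct blocks.} Let $\pi$ have $g$ parts, and let $\chi:[R]\to\pi$ be a uniformly random coloring. An assignment $b$ satisfies $\chi(b(\mathcal I))=\mathcal I$ for all $\mathcal I$ with probability $g^{-g}$ if it is injective, and with probability $0$ otherwise. The inner sum in \eqref{eq:expand} therefore equals
\[
g^g\,\E_\chi\,\Lambda_\pi\Bigl(\bigl(\textstyle\sum_{b:\chi(b)=\mathcal I}\Gamma_{b,\mathcal I}\bigr)_{\mathcal I\in\pi}\Bigr).
\]
By \eqref{eq:contract}, H\"older's inequality and \eqref{eq:sum}, its mean absolute value over $\tau$ is at most $k^k|u|^2(Ck^3\sqrt{NB})^k$. There are at most $k^k$ partitions, and the lemma follows.
\end{proof}

The third lemma cancels prescribed changes in power sums by moving other positive weights.

\begin{lemma}\label{lem:balance}
Let $k,M\ge1$ be integers and let $L>0$. For $1\le j\le k$ let $\delta_j$ be a real polynomial of degree at most $j$, and suppose that $\sum_{j\le k}|\delta_j(\theta)|(2k^2/L)^j\le M/2$ on $[0,1]$. Then there are smooth functions $y_1,\ldots,y_k:[0,1]\to(0,L)$ such that:
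\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\delta_j+M\sum_ay_a^j$ is constant for $1\le j\le k$;
\item for every $j\ge1$, $\sum_ay_a^j$ is a polynomial in $\theta$ of degree at most $j$;
\item $\int_0^1|y_a'|\le kL$ for every $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q(x)=T_k(2x/L-1)$, where $T_k$ is the Chebyshev polynomial, and let $\xi_1,\ldots,\xi_k$ be the roots of $Q$. Define $\zeta_j$ and $Q_\theta$ by
\[
\sum_{j\ge0}\zeta_j(\theta)z^j=\exp\Bigl(\sum_{j\le k}\frac{\delta_j(\theta)z^j}{jM}\Bigr),\qquad Q_\theta(x)=\sum_{j=0}^k\zeta_j(\theta)\,[x^{-j}Q(x)]_+,
\]
where $[\cdot]_+$ denotes the polynomial part. On $[0,L]$, Taylor's theorem and Markov's inequality for polynomials give
\[
|[x^{-j}Q]_+|\le\sup_{[0,L]}|Q^{(j)}|/j!\le(2k^2/L)^j.
\]
Hence $|Q_\theta-Q|\le e^{1/2}-1<1$ on $[0,L]$. The polynomial $Q$ alternates between $1$ and $-1$ at $k+1$ points of this interval. So $Q_\theta$ has $k$ simple roots $y_1<\cdots<y_k$ in $(0,L)$, and they are smooth in $\theta$.

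The polynomials $Q_\theta$ and $Q$ have the same leading coefficient. Reversing their coefficients gives
\[
\prod_a(1-y_az)\equiv\Bigl(\sum_j\zeta_jz^j\Bigr)\prod_a(1-\xi_az)\pmod{z^{k+1}}.
\]
Taking logarithms yields $\delta_j+M\sum_ay_a^j=M\sum_a\xi_a^j$, which is (i).

Since $\deg\zeta_j\le j$, the $j$th elementary symmetric function of the roots is a polynomial in $\theta$ of degree at most $j$. Newton's identities then give (ii).

For all but finitely many $x$, the map $\theta\mapsto Q_\theta(x)$ is a nonzero polynomial of degree at most $k$. So $y_a$ takes almost every value at most $k$ times, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Parameters.} Let $q=\lfloor\alpha\rfloor$. Put $\beta=\alpha$ if $\alpha>1$, and $\beta=3/2$ if $\alpha=1$. Then $q<\beta<q+1$. Set
\[
k=\lceil4\log d\rceil,\qquad F=A^{C_1},\qquad L=\bigl(4(q+1)k\,(2k^2F)^{q+1}\bigr)^{1/(q+1-\beta)},
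\]
where $C_1=C_1(\alpha)\ge1$ is chosen below. We have $k,F\le L\le(A\log d)^{O_\alpha(1)}$. The theorem is trivial if $(A\log d)^{C_\alpha}\ge d$. Choosing $C_\alpha$ last and large enough, we may therefore assume that $d$ is large, that $k>q$, and that $L^{q+2}\le d^{1/10}$.

\emph{The weights.} There are three groups.
\begin{enumerate}[leftmargin=*]
\item The first group has $h=\lfloor c_qd/F^q\rfloor$ weights equal to $\theta F$, where $c_q=(2q(2q^2)^q)^{-1}$. Note that $c\,d/F^q\le h\le d/4$.
\item Apply Lemma~\ref{lem:balance} with $(q,d,1)$ in place of $(k,M,L)$ and with $\delta_j=h(\theta F)^j$. The choice of $c_q$ ensures its hypothesis. Take $d$ copies of each resulting weight. The power sums $s_j(\theta)$ of the first two groups are now constant for $j\le q$.
\item Let $z=2k^2F/L\le1/2$ and $M=\lceil4(q+1)dz^{q+1}\rceil$. The polynomials $\delta_j=s_j-s_j(0)$ have degree at most $j$, vanish for $j\le q$, and satisfy $|\delta_j|\le(q+1)dF^j$. Thus
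\[
\sum_{j\le k}|\delta_j|(2k^2/L)^j\le2(q+1)dz^{q+1}\le M/2.
\]
Apply Lemma~\ref{lem:balance} with $(k,M,L)$, and take $M$ copies of each resulting weight.
\end{enumerate}
The first $k$ power sums of the whole collection are constant. The choice of $L$ gives
\begin{equation}\label{eq:light}
kML^\beta\le kL^\beta+4(q+1)dk(2k^2F)^{q+1}L^{\beta-q-1}\le2d.
\end{equation}
It follows that there are $J\le(q+3)d$ weights, all in $[0,L]$, and that
\[
\sum_aw_a(0)^\beta\le(q+2)d,\qquad\sum_a\int_0^1|w_a'|\le JkL\le d^2.
\]
Also, $\sigma^2:=d+\sum_aw_a(\theta)$ does not depend on $\theta$ and lies in $[d,(q+3)d]$.

\emph{The spectra.} Let $U$ be the matrix with columns $u_a$. By (F1), the following hold with probability $1-o(1)$: $\|U\|\le C$; every $|u_a|^2$ is within $d^{-1/3}$ of $1$; and the $h$ columns of the first group have least singular value at least $1/4$. On this event,
\begin{equation}\label{eq:regular}
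I\preceq\Sigma_\theta\preceq d^{1/4}I,\qquad|\Tr\Sigma_\theta-\sigma^2|\le d^{-1/3}\sigma^2.
\end{equation}
The $i$th eigenvalue of $\Sigma_0-I$ is at most $\|U\|^2$ times the $i$th largest weight. Also, $\Sigma_1$ dominates the contribution of the first group. Therefore
\begin{equation}\label{eq:ends}
\Tr\Sigma_0^\beta\le Cd,\qquad\lambda_h(\Sigma_1)\ge F/16.
\end{equation}

\emph{The scores.} Consider any $d\times d$ matrix $\bC$ of trace $1$ such that
\begin{equation}\label{eq:comparable}
c\,\Sigma_\theta/d\preceq\bC\preceq C\,\Sigma_\theta/d.
\end{equation}
If $\theta=0$, then \eqref{eq:ends} gives $\Tr\bC^\beta\le Cd^{1-\beta}$. So the score of $\bC$ is at least $cd$ at order $\beta$, and hence at order $\alpha\le\beta$.

If $\theta=1$, the top $h$ eigenvalues of $\bC$ are at least $cF/d$. For $\alpha>1$ this gives $\Tr\bC^\alpha\ge cF^{\alpha-q}d^{1-\alpha}$. For $\alpha=1$ these eigenvalues have total mass $\mu\ge c$, so
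\[
H(\bC)\le\log2+\mu\log h+(1-\mu)\log d\le\log(2d)-c\log F.
\]
In both cases,
\begin{equation}\label{eq:gap}
\V_\alpha\ge cd\quad\text{if }\theta=0,\qquad\V_\alpha\le CdF^{-c}\quad\text{if }\theta=1.
\end{equation}
We now check that \eqref{eq:gap} applies to each quantity in the theorem. Write $\Sigma=\Sigma_\theta$, with eigenvalues $\varsigma_i$.

(a) In the eigenbasis of $\Sigma$, the cosine covariance is diagonal with entries $\E[\varsigma_ig_i^2/\sum_j\varsigma_jg_j^2]$, where $g$ is standard Gaussian. Since all $\varsigma_j\ge1$, this entry is at most $\varsigma_i\,\E[g_i^2/|g|^2]=\varsigma_i/d$. By Cauchy--Schwarz it is at least $\varsigma_i/(\Tr\Sigma+2\varsigma_i)$. This gives \eqref{eq:comparable}.

(b) We may assume $4d\le n\le d^2$. By (F1) and \eqref{eq:regular}, with probability $1-o(1)$ we have $\Sigma/16\preceq\frac1n\sum_tx_tx_t^\top\preceq4\Sigma$ and $d/2\le|x_t|^2\le4\Tr\Sigma$ for all $t$. So the empirical cosine covariance satisfies \eqref{eq:comparable}.

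(c) After rescaling the data, we may assume that the bandwidth is the $\sigma$ defined above. Put $t_i=\varsigma_i/\sigma^2$. The kernel covariance is a tensor product over the eigendirections of $\Sigma$. By Mehler's formula \cite{rw}, the eigenvalues of its $i$th factor form the geometric distribution on $\{0,1,\ldots\}$ with mean $\nu_i=(\sqrt{1+4t_i}-1)/2$. That factor has entropy
\[
(1+\nu_i)\log(1+\nu_i)-\nu_i\log\nu_i=(1+O(t_i))\,t_i\log(e/t_i).
\]
By \eqref{eq:regular}, $c/d\le t_i\le d^{-3/4}$ and $\sum_it_i=1+O(d^{-1/3})$. Hence
\[
\log\V_1(P)=1+H(\Sigma/\Tr\Sigma)+o(1).
\]
The matrix $\Sigma/\Tr\Sigma$ satisfies \eqref{eq:comparable}, so \eqref{eq:gap} holds. The same formula gives $\V_1(P)\le3d$.

The constants in \eqref{eq:gap} do not depend on $C_1$. Choose $C_1$ so that the ratio of the two bounds exceeds $A^2$. Thresholding the evaluator's output then identifies each $\theta\in\{0,1\}$ with probability at least $2/3-o(1)$.

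\emph{Indistinguishability.} Put $B=\max\{\ell S,k\}$, and suppose that
\begin{equation}\label{eq:small}
2C_0Lk^5\sqrt{NB}\le d/e.
\end{equation}
Then $B\le d$, since $N\ge d$. For every random string, Lemmas~\ref{lem:ibp} and~\ref{lem:growth} and the identity $\E|u_a|^2=1$ give
\begin{align*}
\sum_\tau\bigl|\E f_\tau(\Sigma_1)-\E f_\tau(\Sigma_0)\bigr|
&\le\Bigl(\sum_a\int_0^1|w_a'|\Bigr)\Bigl(\frac{2L}d\Bigr)^{k-1}\bigl(C_0k^5\sqrt{NB}\bigr)^k\\
&\le d^3e^{-k}\le\frac1d.
\end{align*}
The output depends only on $\tau$ and the random string, so this contradicts the success of the threshold test. Hence \eqref{eq:small} fails. Since $B\le k\ell S$, we conclude that
\[
N\ell S\ge\frac{c\,d^2}{L^2k^{11}}\ge\frac{d^2}{(A\log d)^{C_\alpha}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:spike}}

Let $w=96A^2d^{1/\alpha}$. We may assume $S\ge2$. It suffices to derive a contradiction from
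\[
\eta:=4n(wS/d)^2\le10^{-4},
\]
which in particular implies $wS\le d$. Draw $\mu\sim\mathcal N(0,wI/d)$, and compare
\[
P_\mu=\tfrac12\mathcal N(\mu,I)+\tfrac12\mathcal N(-\mu,I)\qquad\text{with}\qquad\bar P=\E_\mu P_\mu=\mathcal N(0,(1+w/d)I).
\]
The score of $\bar P$ is $d$. With probability $1-o(1)$ we have $w/2\le|\mu|^2\le2w$. In that case, with probability at least $1/3$, a sample from $P_\mu$ satisfies $\langle x,\mu/|\mu|\rangle^2\ge w/2$ and $|x|^2\le8d$. So $\lambda_1\ge w/(48d)$, and
\[
\V_\alpha(P_\mu)\le\lambda_1^{-\alpha/(\alpha-1)}\le d/(2A^2).
\]
The evaluator therefore distinguishes the two cases with advantage $1/3-o(1)$.

Fix the random string, a time, and the current state. The next state splits the sample space into at most $2^S$ cells $E$. Discard the null cells, and put $p_E=\bar P(E)$. Rescale $x\sim\bar P$ and $\mu$ to be standard Gaussian. As a function of $\mu$, $P_\mu(E)$ is then the even part of $\mathsf U_\varrho1_E$, where $\mathsf U_\varrho$ is the Gaussian noise operator and $\varrho^2=w/(w+d)\le1/S$.

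This operator multiplies the degree-$j$ Hermite component by $\varrho^j$, and only degrees $j\ge2$ contribute to $P_\mu(E)-p_E$. Hypercontractivity states that $\|\mathsf U_\varrho g\|_{L^2}\le\|g\|_{L^{1+\varrho^2}}$ for $0\le\varrho\le1$ \cite[Ch.~5]{janson}. Consequently,
\[
\E_\mu(P_\mu(E)-p_E)^2\le(\varrho^2S)^2\,\|\mathsf U_{1/\sqrt S}1_E\|_{L^2}^2\le(\varrho^2S)^2\,p_E^{2-2/S}.
\]

Run the evaluator on $\bar P$, with $\mu$ independent of the samples. Let $Z_t=P_\mu(E)/p_E-1$ for the cell $E$ observed at time $t$. These are martingale differences. H\"older's inequality gives $\sum_Ep_E^{1-2/S}\le4$, so $\sum_t\E Z_t^2\le\eta$.

With probability at least $0.95$, we therefore have $|\sum_tZ_t|\le0.05$ and $\sum_tZ_t^2\le0.01$. On this event the likelihood ratio of the state sequence satisfies
\[
\prod_t(1+Z_t)\ge\exp\Bigl(\sum_tZ_t-\sum_tZ_t^2\Bigr)\ge0.94.
\]
The total variation distance between the two cases is at most $\E(1-\prod_t(1+Z_t))_+\le0.11$, a contradiction.\qed

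\subsection{Proof of Proposition \ref{prop:rke}}

Draw two independent vectors $g,h\in\{\pm1\}^m$, each with unbiased $4$-wise independent coordinates. Their seeds take $O(\log m)$ bits. Every fixed matrix $W$ satisfies $\E(g^\top Wh)^2=|W|^2$ and $\E(g^\top Wh)^4\le9|W|^4$.

Let $\bC',\bC''$ be the empirical covariances of two fresh batches of $m$ samples. The product $Z=(g^\top\bC'h)(g^\top\bC''h)$ can be computed with two scalar accumulators. It has mean $|\bC|^2=1/\mathrm{RKE}(P)$, and
\[
\E Z^2\le9\,\E|\bC'|^2\,\E|\bC''|^2\le9(|\bC|^2+1/m)^2\le36|\bC|^4.
\]
Average $O(\epsilon^{-2})$ copies, computed one after another, and apply Chebyshev's inequality. Since $|\bC|^2\ge1/m$, a precision of $O(\log(m/\epsilon))$ bits suffices.\qed

\subsection{Proof of Theorem \ref{thm:alg}}

\emph{Order $1$.} In one repetition of Algorithm~\ref{alg}, the vector after $s$ steps has norm at most $1$ and conditional mean $(I-\bC)^su$. The repetition therefore contributes at most $1+\log T$ in absolute value. The mean of its contribution differs from $H(\bC)$ by
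\[
\sum_i\lambda_i\sum_{s>T}\frac{(1-\lambda_i)^s}s\le\frac mT\le\frac\epsilon4.
\]
By Chebyshev's inequality, the average of $R$ repetitions is within $\epsilon/4$ of this mean with probability at least $0.9$.

\emph{Orders above $1$.} Write $\alpha=q+2\gamma$ with $q=\lfloor\alpha\rfloor$ and $0\le\gamma<1/2$. After rescaling $\epsilon$, it suffices to estimate $\Tr\bC^\alpha$ within a factor $1\pm O(\epsilon)$. We use $\lceil\epsilon^{-2}\rceil$ repetitions, and batches of size
\[
b=\lceil Cm\epsilon^{-2}\log(m/\epsilon)+m\epsilon^{-1/\gamma}\rceil,
\]
omitting the second term if $\gamma=0$.

Each repetition first builds a vector $v$. If $q$ is even, start from a uniform sign vector. If $q$ is odd, start from $b^{-1/2}\sum_{t\le b}\pm\phi(x_t)$ with independent signs. Then multiply by the empirical covariances of $\lfloor q/2\rfloor$ fresh batches, accumulating each product sample by sample. Given the samples, $v$ is linear in the signs, and $\E vv^\top$ is a product of $q$ batch covariances, counted with repetition.

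Let $\bar\bC=\bC+I/m$. The vectors $\bar\bC^{-1/2}\phi(x)$ have squared norm at most $m$ and second moment at most $I$. By the matrix Bernstein inequality \cite{tropp}, a batch covariance $\widehat\bC$ violates
\[
\|\bar\bC^{-1/2}(\widehat\bC-\bC)\bar\bC^{-1/2}\|\le\epsilon/2
\]
with probability at most $2m\exp(-cb\epsilon^2/m)$. So all these batches satisfy it with probability at least $0.99$. Condition on such batches. Since $\|\bC\|_\alpha\ge m^{1/\alpha-1}$, we get $\|\widehat\bC-\bC\|_\alpha\le\frac\epsilon2\|\bar\bC\|_\alpha\le\epsilon\|\bC\|_\alpha$. H\"older's inequality for Schatten norms now gives
\begin{equation}\label{eq:v}
\E|\bC^\gamma v|^2=(1\pm O(\epsilon))\Tr\bC^\alpha,\qquad m^{-2\gamma}\,\E|v|^2\le m^{2\gamma(1/\alpha-1)}(2\|\bC\|_\alpha)^q\le2^q\Tr\bC^\alpha.
\end{equation}
Here $\bC^0=I$. As a positive semidefinite quadratic form in the signs, $|\bC^\gamma v|^2$ has variance at most twice its squared mean. If $\gamma=0$, averaging $|v|^2$ finishes the proof.

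For $\gamma>0$ we approximate $\bC^\gamma v$ using fresh samples. Given $0<s\le b$, let $\eta=s/b$, $v_0=v$, and $v_t=(I-\eta\phi_t\phi_t^\top)v_{t-1}$, where $\phi_t=\phi(x_t)$. Then
\[
v_b-(I-\eta\bC)^bv=\eta\sum_{t\le b}(I-\eta\bC)^{b-t}(\bC-\phi_t\phi_t^\top)v_{t-1}
\]
is a sum of martingale differences. Given $v$, its mean square is at most $\eta^2\sum_t\E\langle\phi_t,v_{t-1}\rangle^2\le\eta|v|^2$, because $|v_{t-1}|^2-|v_t|^2\ge\eta\langle\phi_t,v_{t-1}\rangle^2$. Also, $0\le e^{-x}-(1-x/b)^b\le x/b$ on $[0,b]$. So $v_b$ approximates $e^{-s\bC}v$ with root mean square error at most $2\sqrt{s/b}\,|v|$.

We insert these approximations into the identity
\[
\bC^\gamma v=\frac\gamma{\Gamma(1-\gamma)}\int_0^\infty(v-e^{-s\bC}v)\,s^{-1-\gamma}\,\mathrm ds.
\]
There are three sources of error.
\begin{itemize}[leftmargin=*]
\item Restricting the integral to $[1/b,b]$ costs $O(b^{-\gamma})|v|$.
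\item Rounding the $s$ in the exponential down to the grid $(1+\epsilon)^j/b$ costs at most $\epsilon|\bC^\gamma v|$, by concavity of $1-e^{-x}$.
\item Replacing the exponential by $v_b$ at each of the $O(\epsilon^{-1}\log b)$ grid points costs, in root mean square, at most $C|v|\int_0^b\sqrt{s/b}\,s^{-1-\gamma}\,\mathrm ds=O(b^{-\gamma})|v|$.
\end{itemize}
Since $b^{-\gamma}\le\epsilon m^{-\gamma}$, \eqref{eq:v} shows that the resulting vector $y$ satisfies $\E|y-\bC^\gamma v|^2=O(\epsilon^2)\Tr\bC^\alpha$. By the Chebyshev, Markov and triangle inequalities, the average of $|y|^2$ over the repetitions is $(1\pm O(\epsilon))\Tr\bC^\alpha$ with overall probability at least $0.9$.

\emph{Memory.} Both algorithms run their repetitions in sequence and keep a constant number of vectors. They perform polynomially many operations. Each is a contraction or an accumulation with polynomially bounded coefficients, and accumulations are nested to depth $O_\alpha(1)$. Since $\Tr\bC^\alpha\ge m^{1-\alpha}$, rounding to $O_\alpha(\log(m/\epsilon))$ bits per coordinate preserves the guarantees.\qed

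\subsection{Proof of Corollary \ref{cor:rff}}

Let $\widetilde\lambda_i$ be the sorted eigenvalues of $\widetilde\bC=\E_P[\widetilde\phi\widetilde\phi^\top]$. Up to zeros, $(\lambda_i)$ and $(\widetilde\lambda_i)$ are the spectra of the integral operators on $L^2(P)$ with kernels $\kk$ and $\langle\widetilde\phi(\cdot),\widetilde\phi(\cdot)\rangle$. The expected squared Hilbert--Schmidt distance between these operators is at most $1/r$. As in \cite{fkea,truncated}, the Hoffman--Wielandt inequality gives $\sum_i(\lambda_i-\widetilde\lambda_i)^2\le10/r$ with probability at least $0.9$.

Put $\eta=\epsilon/\log t$. On this event, $\sum_{i\le t}|\lambda_i-\widetilde\lambda_i|\le\eta$. Since $\lambda_i\le1/t$ for $i>t$, the hypothesis gives $\sum_{i>t}\lambda_i\le\eta$. Hence $\sum_{i>t}\widetilde\lambda_i\le2\eta$.

On $[0,1]$, the function $x\log(1/x)$ has the concave increasing modulus of continuity $x\log(e/x)$. Treating the first $t$ eigenvalues and the two tails separately, we get
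\[
|H(\bC)-H(\widetilde\bC)|\le\eta\log\frac{et}\eta+\epsilon+2\eta\log\frac{er}\eta=O(\epsilon),
\]
because $r$ and $1/\eta$ are at most $t^{O(1)}$. Now apply Theorem~\ref{thm:alg} with $m=2r$.\qed

\subsection{Proof of Proposition \ref{prop:quantum}}

Take $T$ and $R$ from Algorithm~\ref{alg}, and let $h_T=\sum_{s\le T}1/s$. In each repetition, choose $s\le T$ with probability $1/(sh_T)$. Read a sample $x$ and prepare $2^{-1/2}(|0\rangle+|1\rangle)\otimes|\phi(x)\rangle$.

For each of the next $s$ samples $x'$, toss a fair coin. On heads, apply the reflection $I-2\phi(x')\phi(x')^\top$, controlled by the first qubit. The operators applied on the $|1\rangle$ branch are independent, with mean $I-\bC$. Measuring the first qubit in the Hadamard basis therefore gives a sign with mean $\Tr[\bC(I-\bC)^s]$.

This sign, multiplied by $h_T$, has the same mean as one repetition of Algorithm~\ref{alg} and obeys the same bound $1+\log T$. The order-$1$ analysis applies unchanged, and only counters are stored classically.\qed

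\section{Limitations}

\textbf{Range of the lower bounds.} Theorem~\ref{thm:main} is matched only at nearly linear sample size, and it gives nothing once $n\ge d^2$. For integer orders $\alpha\ge3$, our upper and lower bounds differ polynomially. Orders below $1$ are not treated.

\textbf{Infinite-dimensional kernels.} For the Gaussian kernel, the lower bound is in terms of the data dimension and uses distributions with score at most $3d$. Corollary~\ref{cor:rff} instead depends on a tail parameter $t$, which can be much larger than the score. We do not claim that these two results match for general distributions.

\textbf{Practical cost.} The evaluators save memory by drawing more samples than a covariance-based estimator would. The results are asymptotic, their constants are not optimized, and we report no experiments. Proposition~\ref{prop:quantum} concerns memory only and assumes noiseless gates.

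\end{document}
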